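# Minimax Path Length Bounds for Polyak-Kurdyka-Łojasiewicz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far an optimization method must travel to reach a minimizer of a smooth nonconvex function, if it may move freely but sees the function only at the points it visits. For Polyak-Kurdyka-Łojasiewicz (PKL) functions on $\mathbb R^d$, $d\ge2$, with condition number $\kappa$, we prove that: (a) the best worst-case ratio of path length to initial distance is $\Theta(\kappa^{1/2-1/(2d-2)})$, with absolute constants, for both deterministic and randomized methods; (b) this ratio is therefore bounded in the plane, while the $\mathcal O(\sqrt\kappa)$ guarantee of gradient descent is optimal exactly when $d=\Omega(\log\kappa)$; (c) if length is measured against the radius of the initial sublevel set, then for fixed $d\ge3$ the deterministic rate is unchanged, but the randomized rate drops to $\widetilde\Theta(\kappa^{1/2-1/d})$.

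## 1 Introduction

Path length bounds show that an optimization method stays near its initialization. Gupta, Balakrishnan and Ramdas (2021) studied them for gradient descent (GD) and gradient flow (GF). They proved that on PKL functions GD travels at most $2\sqrt\kappa$ times its initial distance to the optimal set. They also showed that a polynomial dependence on $\kappa$ does occur, unlike for quadratics.

Their bad example is separable, and a method that handles each coordinate separately can cut across it. This raises a question. *Is the long path a defect of GD, or is it the price of locating the minimizer?* We show that the answer depends on the dimension, and we determine that price up to an absolute constant for all $d\ge 2$ and all $\kappa$.

Formally, a *method* starts at $x_0$ and chooses each query $x_{k+1}$ from the earlier queries, their function values and gradients, and possibly a random seed. Its path length is
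$$\zeta:=\sum_{k\ge0}\|x_{k+1}-x_k\|$$
if $(x_k)$ converges to a minimizer, and $\zeta:=\infty$ otherwise. The number of queries is unrestricted.

### 1.1 Notation and Assumptions

The objective $f:\mathbb R^d\to\mathbb R$ is differentiable and attains its minimum $f^*$ on a set $X^*$, which need not be convex. We write $S_t=\{f\le t\}$, and $\mathbb B(x,R)$ for a closed Euclidean ball. The $i$th coordinate of $x$ is $x_{(i)}$. We call $x_{(d)}$ the *height* and write $x=(x',x_{(d)})$.

**Definition 1 (LG and PKL).** The class $\mathcal F_{d,\kappa}$ consists of the functions with $L$-Lipschitz gradients (LG) that satisfy the PKL inequality $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ everywhere, where $L/\mu=\kappa\ge1$.

Methods know $d$, $L$ and $\mu$. Since $f$ can be rescaled, the value of $L$ is immaterial.

**Definition 2 (Minimax path length).**
$$\mathcal Z^{\rm rand}(d,\kappa):=\inf_{\text{methods}}\ \sup_{f\in\mathcal F_{d,\kappa},\ x_0\notin X^*}\ \frac{\mathbb E\,\zeta}{\operatorname{dist}(x_0,X^*)}.$$
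Restricting the infimum to deterministic methods defines $\mathcal Z^{\rm det}$.

**Definition 3 (Confinement).** In the *confined* problem, the method is given a radius $R$ with $S_{f(x_0)}\subseteq\mathbb B(x_0,R)$ and is charged $\mathbb E\,\zeta/R$. The minimax values are denoted $\mathcal W^{\rm det}$ and $\mathcal W^{\rm rand}$.

Since $\operatorname{dist}(x_0,X^*)\le R$, each $\mathcal W$ is at most the corresponding $\mathcal Z$. Throughout,
$$\alpha_d:=\frac12-\frac1{2d-2},\qquad\text{so that}\quad\alpha_2=0,\quad\alpha_3=\tfrac14,\quad\alpha_4=\tfrac13 .$$

| Theorems | Quantity | Upper bound | Lower bound |
|---|---|---|---|
| 6, 10 | $\mathcal Z^{\rm det},\ \mathcal Z^{\rm rand}$ | $\mathcal O(\kappa^{\alpha_d})$ | $\Omega(\kappa^{\alpha_d})$ |
| 6, 12 | $\mathcal W^{\rm det}$ | $\mathcal O(\kappa^{\alpha_d})$ | $\Omega(\kappa^{\alpha_d})$ |
| 7, 12 | $\mathcal W^{\rm rand}$ | $\mathcal O(\kappa^{1/2-1/d}\log^{2/d}\kappa)$ | $\Omega(\kappa^{1/2-1/d})$ |

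*Table 1. The first row holds for all $d\ge2$ with absolute constants. In the other rows, $d\ge3$ is fixed and constants may depend on it.*

### 1.2 Prior Work

The $\mathcal O(\sqrt\kappa)$ bound for GF follows from Bolte et al. (2010). Gupta et al. (2021) obtained it for GD, building on Oymak and Soltanolkotabi (2019). Their lower bound $\widetilde\Omega(\min\{\sqrt d,\kappa^{1/4}\})$ concerns GD and GF only. Theorem 10 applies to every method. It gives $\kappa^{1/4}$ in dimension three and $\sqrt\kappa$ in logarithmic dimension.

Movement is also the cost in convex body chasing (Friedman and Linial, 1993). The nested version has competitive ratio $\Theta(\sqrt d)$ (arXiv:2612.21049, sharpening Bubeck et al., 2020). That theory is relevant to convex objectives, where each gradient supplies a halfspace containing $X^*$. A PKL gradient supplies no such halfspace.

Query complexity has been studied under PKL by Yue et al. (2023). For stationary points in fixed dimension, it has been studied by Vavasis (1993), Bubeck and Mikulincer (2020), Hollender and Zampetakis (2023), Zhou et al. (2026) and Ou et al. (2026). Query lower bounds do not bound length, since a short path can carry arbitrarily many queries.

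Our methods do borrow from this literature. Scanning walls and descending from their lowest point is the *cut and flow* idea of Bubeck and Mikulincer. Sampling before descending goes back to Aldous (1983). Ou et al. combine it with randomized rounding and exploration of a component of low grid points. Their independent samples are expensive in our model, so we use random lines and a multiscale exploration. The analysis of the lines is a discrete form of the energy argument for projections (Mattila, 1995).

Hidden paths are the standard source of lower bounds for local search (Llewellyn et al., 1989; Aaronson, 2006; Zhang, 2009). Ou et al. also extend such a path after each block of queries. We need paths that are hard for a moving observer and that can be realized by a globally PKL function. Our smoothing step is the sup-convolution of Lasry and Lions (1986).

### 1.3 Organization

1. Section 2 gives a deterministic method with ratio $\mathcal O(\kappa^{\alpha_d})$.
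2. Section 3 gives a randomized method with a shorter path under confinement.
3. Section 4 derives all the lower bounds from one family of functions.

Complete proofs are in the appendices.

## 2 Deterministic Path Length Bounds

### 2.1 Two Consequences of the PKL Condition

The subroutine $\mathrm{Descend}(y,\delta)$ runs GD from $y$ with step-size $1/L$, shortening any step longer than $\sqrt{2\delta/L}$ to that length. It returns the first iterate with value at most $f(y)-\delta$. If there is none within $\lceil\kappa\rceil$ steps, it continues as ordinary GD and never returns.

**Lemma 4.** *$\mathrm{Descend}(y,\delta)$ travels at most $5\sqrt{\delta/\mu}$. If it does not return, it converges to a minimizer.*

**Lemma 5.** *Every sublevel set of a function in $\mathcal F_{d,\kappa}$ is connected.*

Lemma 4 uses the same potential as the known GD bound. Lemma 5 is a discrete version of a classical retraction argument of Łojasiewicz; see Kurdyka (1998) and Boumal et al. (2026).

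### 2.2 The Minimax Path Length is $\mathcal O(\kappa^{\alpha_d})$

**Theorem 6.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $\kappa\ge1$, some deterministic method satisfies*
$$\zeta\le C\,\kappa^{\alpha_d}\operatorname{dist}(x_0,X^*)$$
*for all $f\in\mathcal F_{d,\kappa}$ and $x_0$. For every $\varepsilon\in(0,1)$, it comes within $\varepsilon\operatorname{dist}(x_0,X^*)$ of $X^*$ using $\mathcal O(\kappa\log(2\kappa/\varepsilon))$ queries.*

**Proof sketch.** Suppose a minimizer lies within distance $R$. Cover that ball by cells of diameter $R/2$ and scan their walls at resolution $R/n$. In fixed dimension this costs about $Rn^{d-2}$. Descending from the best point found to below all the walls costs about $R\sqrt\kappa/n$. By Lemma 5, the method is then in the same cell as $X^*$. Balancing the two costs and halving $R$ repeatedly gives the bound. See Appendix A. ∎

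The method needs neither $f^*$ nor $\operatorname{dist}(x_0,X^*)$. In the plane the walls are segments, so the cost of scanning them does not grow with $n$. This is why $\kappa$ disappears when $d=2$.

## 3 Randomized Path Length Under Confinement is $\widetilde{\mathcal O}(\kappa^{1/2-1/d})$

**Theorem 7.** *For fixed $d\ge3$ and all $\kappa\ge2$,*
$$\mathcal W^{\rm rand}(d,\kappa)=\mathcal O\big(\kappa^{1/2-1/d}\log^{2/d}\kappa\big).$$

**Proof sketch.** Walk along random lines and descend from the best point seen. The remaining sublevel set is then hard to hit with a line. It may still have a large volume, because it can contain solid clumps. We explore it, and whenever the effort spent inside a dyadic cube matches the size of its boundary, we scan the boundary and ignore the interior. This encloses the set in small cubes with scanned boundaries. A second descent identifies the cube containing $X^*$. See Appendix B. ∎

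## 4 Lower Bounds

### 4.1 Chimney Functions

Our hard functions consist of a wide funnel that drains down to the origin, and a thin tube in which the flow runs back up to the minimizer. Fix $H\ge100$, put $N(x)=\max\{\|x'\|,|x_{(d)}|\}$, and define
$$b(x)=\min_z\Big\{\Big(1+\frac{N(z)}H\Big)^2+\frac12\|x-z\|^2\Big\},\qquad \psi_y(x)=100\|x-y\|^2-\frac{x_{(d)}}H .$$
For a compact, possibly empty, set $\Gamma\subseteq\{N\le H\}$, let
$$u_\Gamma=\min\Big\{b,\ \min_{y\in\Gamma}\psi_y\Big\},\qquad f_\Gamma(x)=\max_z\big\{u_\Gamma(z)-200\|x-z\|^2\big\}.$$

**Definition 8 (Chimney).** A *chimney of slope* $\theta\in(0,1]$ is a polygonal arc in $\{\|x'\|\le H/4\}$ from $0$ to a *top* $y^*$ of height $H$, such that:

- its first edge is vertical and has length at least $3H/4$;
- each unit edge direction $\nu$ has $\nu_{(d)}\ge\theta$, and consecutive directions have nonnegative inner product;
- non-consecutive edges are at distance at least $1/2$.

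**Lemma 9.**

*(a) Each $f_\Gamma$ has $400$-Lipschitz gradients. If $\Gamma$ and $\widetilde\Gamma$ agree in the open ball of radius $1/2$ about $x$, then $f_\Gamma=f_{\widetilde\Gamma}$ near $x$.*

*(b) On $\{\|x'\|+2\le x_{(d)}\le3H/2\}$, the function $f_\emptyset$ equals $g(x):=(H+x_{(d)})^2/(H^2+1.995)$.*

*(c) If $\Gamma$ is a chimney of slope $\theta$, then $f_\Gamma\in\mathcal F_{d,\kappa}$ for every $\kappa\ge(140H/\theta)^2$. Its unique minimizer is $y^*+e_d/(200H)$, its minimum value depends only on $H$, and $\{f_\Gamma\le f_\Gamma(0)\}\subseteq\mathbb B(0,2H)$.*

The proof is in Appendix C.

### 4.2 An $\Omega(\kappa^{\alpha_d})$ Lower Bound for Every Method

**Theorem 10.** *There is an absolute constant $c>0$ such that $\mathcal Z^{\rm rand}(d,\kappa)\ge c\,\kappa^{\alpha_d}$ for all $d\ge2$ and $\kappa\ge1$.*

**Proof sketch.** Take a straight chimney with $H\asymp\sqrt\kappa$, and place its top at random within horizontal distance $n$ of $x_0$. The method must either walk a distance of order $H$ to learn where the funnel is centered, or find the chimney at a cost of order $n^{d-1}$. Choose $n^{d-1}\approx H$. See Appendix D. ∎

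**Remark 11.** To improve on $\sqrt\kappa$, a method must leave the span of its gradients, even in the plane. Let $\Gamma=[0,He_d]$, $H=\sqrt\kappa/140$ and $x_0=e_1+He_d$. The initial distance is less than $2$. By Lemma 9, gradients are vertical on the segment $e_1+[3,3H/2]e_d$. Any method that moves in the span of past gradients, such as GD, heavy ball or Nesterov's method, therefore travels at least $H/2$.

### 4.3 Lower Bounds Under Confinement

Theorem 10 uses a sublevel set much larger than the initial distance. Under confinement, the chimney must instead be folded into a box.

**Theorem 12.** *For fixed $d\ge3$ and all sufficiently large $\kappa$,*
$$\mathcal W^{\rm det}(d,\kappa)=\Omega(\kappa^{\alpha_d}),\qquad\mathcal W^{\rm rand}(d,\kappa)=\Omega(\kappa^{1/2-1/d}).$$

The proof is in Appendix E. The proofs of Theorems 10 and 12 remain valid if the method knows $f^*$ and each query reveals the germ of $f$ at that point. In particular, higher derivatives do not help.

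## 5 Discussion

By Theorems 6 and 10 and Remark 11, the worst-case path length ratio of GD exceeds the best possible by a factor $\Theta(\kappa^{1/(2d-2)})$. In the plane, the whole dependence on $\kappa$ can be removed. Once $d=\Omega(\log\kappa)$, no method improves on GD by more than a constant factor. Randomization gains at most a constant against the initial distance, but it gains a power of $\kappa$ under confinement.

We have not determined whether the factor $\log^{2/d}\kappa$ in Theorem 7 is necessary, and we have not optimized constants. It would also be interesting to know what survives when function values are noisy.

## References

- S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.
- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. AMS*, 2010.
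- N. Boumal, C. Criscitiello, Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- *Chasing nested convex bodies optimally.* arXiv:2612.21049, 2026.
- J. Friedman, N. Linial. On convex body chasing. *Discrete Comput. Geom.*, 1993.
- C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021. arXiv:1908.01089.
- A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
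- D. Llewellyn, C. Tovey, M. Trick. Local optimization on graphs. *Discrete Appl. Math.*, 1989.
- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.
- W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2026.
- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.
- S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 2009.
- H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## Appendix A. Proofs of Results in Section 2

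### A.1 Proof of Lemma 4

Write $\Delta=f-f^*$ and $x^+=x-\eta\nabla f(x)$, where $0\le\eta\le1/L$. By LG,
$$f(x)-f(x^+)\ge\tfrac12\|\nabla f(x)\|\,\|x-x^+\|.\tag{1}$$
Combining this with PKL and $\sqrt r-\sqrt s\ge(r-s)/(2\sqrt r)$ gives
$$\|x-x^+\|\le\sqrt{8/\mu}\,\Big(\sqrt{\Delta(x)}-\sqrt{\Delta(x^+)}\Big).\tag{2}$$
For $\eta=1/L$, (1) and PKL also give $\Delta(x^+)\le(1-1/\kappa)\Delta(x)$. Hence GD from $x$ converges to a minimizer, and its remaining length after $k$ steps is at most
$$\sqrt{8\Delta(x)/\mu}\,(1-1/\kappa)^{k/2}.\tag{3}$$

Suppose Descend returns. The steps before the last lower $f$ by less than $\delta$ in total, so by (2) their length is at most $\sqrt{8\delta/\mu}$. The last step has length at most $\sqrt{2\delta/\mu}$.

Suppose it does not return. By (1), a shortened step lowers $f$ by at least $\delta$, so no step was shortened. Let $x$ be the iterate after $\lceil\kappa\rceil$ steps. Each of these steps lowered $f$ by at least $\Delta(x)/\kappa$. Thus $\Delta(x)<\delta$ and $\Delta(y)<2\delta$. By (3), the whole curve has length at most $4\sqrt{\delta/\mu}$. ∎

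A call to Descend that does not return therefore finishes the task within its length budget. In the length analyses below, we may assume that every call returns.

### A.2 Proof of Lemma 5

Let $\pi(x)$ be the limit of GD from $x$. By (3), the convergence is locally uniform, so $\pi$ is continuous. Hence $X^*=\pi(\mathbb R^d)$ is connected. By (1), the polygon through the iterates joins any $x\in S_t$ to $X^*$ within $S_t$. ∎

### A.3 Proof of Theorem 6

**Rounding.** Round each coordinate of a point $x$ to an adjacent multiple of $h$ at random, preserving its mean. The resulting point $v$ has $\mathbb E\|v-x\|^2\le dh^2/4$. By LG, some outcome $v\in h\mathbb Z^d$ satisfies
$$\|v-x\|_\infty<h,\qquad f(v)\le f(x)+Ldh^2/8.\tag{4}$$

Let $D=\operatorname{dist}(x_0,X^*)>0$, $K=53^2$ and $n=\lfloor\kappa^{1/(2d-2)}/K\rfloor$. If $n=0$, run GD. Since $\Delta(x_0)\le LD^2/2$, (3) gives both the query bound and $\zeta\le2\sqrt\kappa D\le2K\kappa^{\alpha_d}D$. Assume now that $n\ge1$.

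**The subroutine $\mathrm{Trap}(x,R)$.** Put $h=R/(2n\sqrt d)$. The *cells* are the closed cubes of the grid $nh\mathbb Z^d$ that meet $\mathbb B(x,R)$. Let $W$ be the union of their boundaries.

1. Visit all points of $W\cap h\mathbb Z^d$ and move to the best one, $y$.
2. Compute $z=\mathrm{Descend}(y,\delta)$, where $\delta=Ldh^2/4=LR^2/(16n^2)$.
3. Declare success if $z$ lies in a cell.

Rounding keeps a point of a facet in that facet, so (4) gives $f(z)<\min_Wf$. The set $S_{f(z)}$ is connected, avoids $W$, and contains both $z$ and $X^*$. If it meets a cell, it therefore lies inside that cell. Cells have diameter $R/2$. Consequently:

- success implies $\operatorname{dist}(z,X^*)\le R/2$;
- $\operatorname{dist}(x,X^*)\le R$ implies success.

**Cost of Trap.** The cells lie in $\mathbb B(x,3R/2)$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. So there are at most $(3\sqrt{2\pi e})^d\le13^d$ cells.

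Each cell has $2d$ facets. A facet can be reached at cost $3R$, and its $(n+1)^{d-1}$ grid points can be traversed at cost at most $(2n)^{d-2}R$. Step 1 thus costs at most
$$2d\cdot13^d\cdot4(2n)^{d-2}R+3R\le53^dn^{d-2}R\le(Kn)^{d-1}R/n\le\sqrt\kappa\,R/n.$$
It uses $\mathcal O(\sqrt\kappa)$ queries, since $2d\cdot13^d(2n)^{d-1}\le(Kn)^{d-1}$. By Lemma 4, Step 2 costs at most $\frac54\sqrt\kappa R/n$. As $n\ge\kappa^{1/(2d-2)}/(2K)$, the total is at most $5K\kappa^{\alpha_d}R$.

**The method.** Let $R_0=\|\nabla f(x_0)\|/L$, so that $0<R_0\le D$. Call $\mathrm{Trap}(x_0,2^jR_0)$ for $j=0,1,\dots$, returning to $x_0$ after each failure. The first success occurs at a radius at most $2D$. From then on, call Trap at the latest output with half the previous radius. All these later calls succeed.

The radii sum to at most $6D$, and the returns at most double the cost. So the path has length $\mathcal O(\kappa^{\alpha_d}D)$, and its limit lies in the closed set $X^*$.

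**Queries.** By (3) and PKL, $D\le2\|\nabla f(x_0)\|/\mu=2\kappa R_0$. Hence $\mathcal O(\log(2\kappa/\varepsilon))$ calls reach distance $\varepsilon D$, and each returning call uses $\mathcal O(\kappa)$ queries. If a call to Descend does not return, then $\Delta(y)<2\delta$. In that case (3) bounds the distance to $X^*$ after $k$ steps by $2\sqrt\kappa D(1-1/\kappa)^{k/2}$, which gives the same query bound. ∎

## Appendix B. Proof of Theorem 7

Constants here may depend on $d$. We may assume that $\kappa$ is large, since otherwise GD suffices. Put
$$n=\big\lceil(\sqrt\kappa/\log\kappa)^{2/d}\big\rceil,\qquad m=\lceil n^{d/2}\rceil,$$
so that $m\log n=\mathcal O(\sqrt\kappa)$.

Given $S_{f(x)}\subseteq\mathbb B(x,R)$, we construct a stage of length $\mathcal O(R\sqrt\kappa/n)$. With probability at least $1/2$, it outputs $z$ with $S_{f(z)}\subseteq\mathbb B(z,R/2)$. Otherwise it reports failure and returns to $x$. Repeating after failures and halving $R$ after successes gives expected length $\mathcal O(R\sqrt\kappa/n)$, as required.

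By translating and rescaling, take $x=0$, $R=n$ and $L=1$. The budget for a stage is then $\mathcal O(\sqrt\kappa)$.

### B.1 Random Lines Hit Thin Sets

A *dyadic cube* of side $s=2^k$, $k\ge0$, is a set $sa+\{0,\dots,s-1\}^d$ with $a\in\mathbb Z^d$. A set $P\subset\mathbb Z^d$ is *thin* if it has at most $s^{d-1}$ points in every such cube. Let $G=\mathbb Z^d\cap[-n,n]^d$.

A *random line* is the set $\{(j,\lfloor a+j\sigma\rfloor):j=-n,\dots,n\}$, where $a$ and $\sigma$ are independent and uniform on $[-3n,3n]^{d-1}$ and $[0,1]^{d-1}$. Reaching and traversing it costs $\mathcal O(n)$.

Given $\sigma$, each point of $G$ lies on the line with probability $p=(6n)^{-(d-1)}$. Two distinct points $v=(j,w)$ and $\tilde v=(\tilde j,\tilde w)$ can both lie on it only if
$$\|(\tilde j-j)\sigma-(\tilde w-w)\|_\infty<1.$$
This forces $|\tilde j-j|=\|v-\tilde v\|_\infty$. Their joint probability is therefore at most $p\,(2/\|v-\tilde v\|_\infty)^{d-1}$.

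Let $P\subseteq G$ be thin with $m$ points, and let $Y$ count its points on the line. For dyadic $s$, at most $3^ds^{d-1}$ points of $P$ lie within $\ell_\infty$-distance $s$ of a given one. Summing over scales gives $\mathbb EY^2=\mathcal O(mp\log n)$, and so
$$\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2=\Omega(mp/\log n).$$
Thus some number $M=\mathcal O(n^{d-1}\log n/m)$ of independent lines hits any fixed such $P$ with probability at least $1/2$. These lines cost $\mathcal O(m\log n)$ in total.

### B.2 The Stage

**Sampling.** Traverse $M$ random lines, and let $y$ be the best point among their points and $0$. Set
$$y_1=\mathrm{Descend}(y,d),\qquad t=f(y_1),\qquad V=\{v\in\mathbb Z^d:f(v)\le t+d/8\}.$$
Every point of $V$ has value less than $f(y)\le f(0)$, so $V\subseteq G$.

Thin $m$-subsets of $G$ exist, since every subset of a coordinate hyperplane is thin. Fix one, $P^*$, that minimizes $\max_{P^*}f$. If a line hits $P^*$, then $f(y)\le\max_{P^*}f$. So with probability at least $1/2$, the set $V$ has no thin $m$-subset.

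**Connectivity.** Call two lattice points adjacent if their $\ell_\infty$-distance is $1$. Let $V_r$ be the set of lattice points $v$ such that $f(v)\le r+d/8$ and $v+(-1,1)^d$ meets $S_r$. By (4), these open cubes cover $S_r$. Two of them intersect only if their centers are equal or adjacent. Lemma 5 then shows that $V_r$ is connected. Querying the roundings of $y_1$ finds a point $v_0\in V_t\subseteq V$.

**Exploration.** Maintain a set $P$, initially empty. A dyadic cube of side $s$ is *full* if it contains $s^{d-1}$ points of $P$. Its *shell* is the set of outside lattice points adjacent to it. Run $\mathrm{Explore}(v_0)$, where $\mathrm{Explore}(v)$ does the following.

1. Add $v$ to $P$. If $|P|=m$, the stage fails.
2. Let $Q_v$ be the largest full cube containing $v$. It exists because $\{v\}$ is full.
3. Tour the shell of $Q_v$. On reaching a point of $V$ that currently lies in no full cube, call Explore at that point.
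4. Return to $v$.

Points are added only outside full cubes, so $P$ remains a thin subset of $V$. The stage therefore fails with probability at most $1/2$.

The cubes $Q_v$ are distinct, because $Q_v$ becomes full when $v$ is added. Excluding subcalls, $\mathrm{Explore}(v)$ costs $\mathcal O(s^{d-1})=\mathcal O(|P\cap Q_v|)$, where $s\le m^{1/(d-1)}$ is the side of $Q_v$. Each point of $P$ lies in $\mathcal O(\log n)$ of these cubes. Exploration thus costs $\mathcal O(m\log n)$, whether or not it fails.

**Localization.** Suppose it does not fail, and let $U=\bigcup_vQ_v$. Every full cube lies in $U$, so every point of $V$ on a shell lies in $U$. Since $V_t$ is connected and contains $v_0$, we have $V_t\subseteq U$.

Let $y_2$ be the best point among $y_1$ and the shells. Output $z=\mathrm{Descend}(y_2,d)$. The connected set $V_{f(z)}\subseteq V_t$ avoids all the shells, so it lies in a single $Q_v$. Because $d\ge3$ and $n$ is large,
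$$\operatorname{diam}S_{f(z)}\le\sqrt d\,\big(m^{1/(d-1)}+1\big)\le n/2.$$
The two descents cost $\mathcal O(\sqrt\kappa)$ by Lemma 4. Each move back to an earlier point costs at most the length already travelled. The stage therefore meets its budget. ∎

## Appendix C. Proof of Lemma 9

### C.1 The Funnel

As a Moreau envelope, $b$ is convex with $1$-Lipschitz gradients. It is even in $x'$, and $1=b(0)\le b\le(1+N/H)^2$. If $z$ attains the minimum defining $b(x)$, then
$$\nabla b(x)=x-z=\frac2H\Big(1+\frac{N(z)}H\Big)s\qquad\text{for some }s\in\partial N(z).$$
We always have $\|s\|\le1$. If $z=0$, this gives $\|x\|\le2/H$. If $z\ne0$, then $\langle s,z\rangle=N(z)\ge\|z\|/\sqrt2$, so $b(x)\le\frac12(H^2+1)\|\nabla b(x)\|^2$. Hence
$$\|\nabla b\|\le\frac{2\sqrt b}H\ \text{ everywhere},\qquad\|\nabla b(x)\|\ge\frac{\sqrt{b(x)}}H\ \text{ if }\|x\|>\frac2H.\tag{5}$$

If $\|x'\|+1<x_{(d)}<2H$, the optimality condition holds at $z=x-\beta e_d$, where $\beta=2(H+x_{(d)})/(H^2+2)$. In this region,
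$$b(x)=\frac{(H+x_{(d)})^2}{H^2+2},\qquad\nabla b(x)=\beta e_d,\qquad\frac2H\le\beta\le\frac6H.\tag{6}$$

Finally, let $N(y)\le H$ and $\rho=\|z-y\|\ge1/4$. Then $b(z)+z_{(d)}/H\le(2+\rho/H)^2+1+\rho/H<100\rho^2$. Thus
$$\psi_y(z)>b(z)\qquad\text{whenever }\|z-y\|\ge1/4.\tag{7}$$

### C.2 Parts (a) and (b)

Write $u=u_\Gamma$ and $f=f_\Gamma$. The function $\phi=200\|\cdot\|^2-u$ is a maximum of $200$-strongly convex functions, and
$$f(x)=\phi^*(400x)-200\|x\|^2,$$
where $\phi^*$ is the convex conjugate. The first term is convex with $800$-Lipschitz gradients. By cocoercivity, $\nabla f$ is $400$-Lipschitz.

Call a piece $b$ or $\psi_y$ *active* at $z$ if its value there is $u(z)$. The maximizer $z$ defining $f(x)$ is unique. By Danskin's theorem,
$$p:=\nabla f(x)=400(z-x)\in\operatorname{conv}\{\text{gradients of the pieces active at }z\}.\tag{8}$$

For locality, let $z$ be the maximizer for a point within $1/10$ of $x$. If $N(z)>2H$, then (7) gives $u_\Gamma=u_{\widetilde\Gamma}=b$ near $z$. Otherwise, (5) and (7) bound all active gradients by $51$, so $\|z-x\|<0.24$ by (8). Again (7) gives $u_\Gamma=u_{\widetilde\Gamma}$ near $z$. In both cases, concavity shows that $z$ is also the maximizer for $\widetilde\Gamma$, with the same value. This proves (a).

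For (b), maximize the quadratic in (6) minus $200\|x-z\|^2$. The stationary point lies in the region where (6) holds, and its value is $g(x)$. By concavity, it is the global maximizer.

### C.3 Part (c)

**The minimizer.** Completing the square gives
$$\psi_y(z)=100\Big\|z-y-\frac{e_d}{200H}\Big\|^2-\frac{y_{(d)}}H-\frac1{400H^2}.$$
So $u$ has minimum $u^*=-1-1/(400H^2)$, attained only at $x^*=y^*+e_d/(200H)$. Since $f\ge u$ and $u\le u^*+100\|\cdot-x^*\|^2$, the same is true of $f$.

From $u\le\psi_0$ we get $f(0)\le1/(400H^2)<1\le b$. By (7), the set $\{f\le f(0)\}$ lies within $1/4$ of $\Gamma$, and hence in $\mathbb B(0,2H)$.

**Reduction.** Since $f(x)\le u(z)$, it remains to prove that every $p$ in the convex hull in (8) satisfies
$$\|p\|^2\ge\frac{\theta^2}{24H^2}\,(u(z)-u^*).\tag{9}$$
This gives $\mu=\theta^2/(48H^2)$, and so $400/\mu\le(140H/\theta)^2$.

Let $\rho=\operatorname{dist}(z,\Gamma)$. If $b$ is active, then $100\rho^2\ge1+z_{(d)}/H\ge1-\rho/H$. Thus $\rho\ge0.09$, and the lower bound in (5) applies. If only $b$ is active, (9) follows from $u-u^*\le3b$.

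Assume from now on that some $\psi_y$ is active. Then $\rho<1/4$ and $u(z)-u^*\le6$, so it suffices to show $\|p\|\ge\theta/(2H)$. We can write
$$p=\lambda\,(200w-e_d/H)+(1-\lambda)\nabla b(z),$$
where $\lambda\in[0,1]$, and $w$ is a convex combination of the vectors $z-y$ over the nearest points $y\in\Gamma$. If $b$ is inactive, then $\lambda=1$.

**Nearest points.** We claim that:

1. $\|w\|\ge\rho/\sqrt2$;
2. some edge direction $\nu^+$ has $\langle w,\nu^+\rangle\le0$, unless the only nearest point is $y^*$;
3. some edge direction $\nu^-$ has $\langle w,\nu^-\rangle\ge0$, unless the only nearest point is $0$.

For a unique nearest point, take the outgoing and incoming directions there.

Otherwise, note that each edge holds at most one nearest point, and that nearest points are less than $1/2$ apart. So there are exactly two, and they lie on consecutive edges. Write them as $v-a_1\nu_1$ and $v+a_2\nu_2$, where $v$ is the common vertex and $a_1,a_2>0$. Let $w_1,w_2$ be the corresponding vectors $z-y$.

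Minimality gives $\langle w_1,\nu_1\rangle\le0\le\langle w_2,\nu_2\rangle$. Since $w_1-w_2=a_1\nu_1+a_2\nu_2$ and $\langle\nu_1,\nu_2\rangle\ge0$, claims 2 and 3 hold with $\nu^+=\nu_1$ and $\nu^-=\nu_2$. Also $w_1-a_2\nu_2=w_2+a_1\nu_1$, so
$$0\le\langle w_1-a_2\nu_2,\ w_2+a_1\nu_1\rangle\le\langle w_1,w_2\rangle.$$
This gives claim 1.

**Cases.**

- *$b$ is inactive.* If the only nearest point is $y^*$, then $\|p\|^2=400(u(z)-u^*)$, which gives (9). Otherwise $\langle p,\nu^+\rangle\le-\theta/H$.
- *$b$ is active and $\lambda\ge1/4$.* By claim 1 and (5), $\|p\|\ge50\cdot0.09/\sqrt2-6/H>1$.
- *$b$ is active, $\lambda<1/4$ and $z_{(d)}\ge H/2$.* Here (6) applies, so $\langle p,\nu^-\rangle\ge\theta\big((1-\lambda)\beta-\lambda/H\big)\ge\theta/H$.
- *$b$ is active, $\lambda<1/4$ and $z_{(d)}<H/2$.* The nearest point is $y=\max\{z_{(d)},0\}e_d$. Evenness, convexity and $b\ge b(0)$ give $b(y)\le b(z)$, so $\langle\nabla b(z),w\rangle\ge0$. Hence $\|p\|\ge(1-\lambda)\|\nabla b(z)\|-\lambda/H\ge1/(2H)$.

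This proves (9). ∎

## Appendix D. Proof of Theorem 10

We use a covering fact, proved by choosing centers greedily. *A sequence of total length $\ell$ is covered by at most $\ell+1$ unit balls centered at its own points.*

Put $H=\sqrt\kappa/140$. If $d=2$ or $H<100$, the trivial bound $\mathcal Z^{\rm rand}\ge1$ suffices. Otherwise, let $n=2H^{1/(d-1)}\le H/5$, and draw $a$ uniformly from the ball of radius $n$ about $0$ in $\mathbb R^{d-1}$. Set
$$\Gamma=[0,He_d],\qquad f_a(x)=f_\Gamma(x'-a,x_{(d)}),\qquad x_0=He_d.$$
By Lemma 9, $f_a\in\mathcal F_{d,\kappa}$, and its minimizer is within $n+1\le3H^{1/(d-1)}$ of $x_0$. Moreover, $f_a=g$ near every $x\in\mathbb B(x_0,H/8)$ with $\|x'-a\|\ge1/2$.

Fix the seed and run the method on $g$. Consider the queries reached with total length at most $H/8$. They do not depend on $a$. By the covering fact, the probability that one of them has $\|x'-a\|<1/2$ is at most
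$$(H/8+1)\Big(\frac3{2n}\Big)^{d-1}\le\frac{H/8+1}H\le\frac12.$$

Outside this event, the runs on $f_a$ and $g$ agree until the length exceeds $H/8$. If it never does, the queries stay at least $1/2$ from the minimizer, and $\zeta=\infty$.

Averaging over the seed, some $a$ has $\mathbb E\,\zeta\ge H/16$. The ratio is therefore at least $H^{1-1/(d-1)}/48\ge\kappa^{\alpha_d}/6720$. ∎

## Appendix E. Proof of Theorem 12

Constants here may depend on $d$. We first choose $\epsilon>0$ small in terms of $d$, and then take $n$ large.

### E.1 From Lattice Paths to Chimneys

Let $G=\{0,\dots,n-1\}^d$. A *layer* is a subset of $G$ consisting of all points of one height. For $\Lambda\ge1$, a *$\Lambda$-snake* is a self-avoiding nearest-neighbor path in $G$ from $0$ to the top layer such that:

- it never steps down;
- each maximal run of $i$ horizontal steps is immediately followed by at least $i/\Lambda$ upward steps.

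To *lift* a snake, tilt each horizontal run so that it gains height $1/(4\Lambda)$ per step, keeping its first vertex fixed. Shorten the following vertical run accordingly. Then attach a vertical stem of length $H-n+1$ below $0$, where $H=100dn$.

Regard each horizontal step, and each maximal vertical segment, as one edge. Vertical edges have length at least $3/4$. Two non-consecutive edges either have a vertical edge between them, or project to disjoint vertices or edges of $\mathbb Z^{d-1}$. In both cases they are at least $3/4$ apart. Consecutive directions have nonnegative inner product, because the snake never reverses.

The lift $\Gamma$ is therefore a translate of a chimney of slope $1/(5\Lambda)$. We translate $f_\Gamma$ with it and start the method at the foot of the stem. By Lemma 9, this is a confined instance with
$$R=2H=\mathcal O(n),\qquad\text{condition number }\mathcal O(n^2\Lambda^2).\tag{10}$$

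### E.2 Deterministic Methods

By subdividing steps, we may assume that each has length at most $1$. A query *exposes* the points of $G$ within distance $2$. A *round* ends once the method has travelled $\epsilon n$ in it. By the covering fact, a round exposes at most $C_d\epsilon n$ points.

The adversary plays $T=\lfloor\epsilon n^{d-2}\rfloor$ rounds. Before each round, it extends its snake by at most $dn$ steps. It answers queries using the lift of the snake built so far.

Let $E$ be the set of points that are exposed or on the snake, and let $\gamma=1/(10d)$. For small $\epsilon$, we have $|E|\le\gamma^3n^{d-1}$ throughout the rounds.

For $p\in G$, let $F_k(p)$ be the set of points of $G$ that agree with $p$ in coordinates $k+1,\dots,d$. Before each extension, the endpoint $p$ of the snake will satisfy
$$F_1(p)\cap E=\{p\},\qquad|F_k(p)\cap E|\le\gamma n^{k-1}\quad(2\le k\le d).\tag{11}$$
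This holds initially, with $p=0$.

**Choosing a layer.** Call a layer *heavy* if it has more than $\gamma^2n^{d-2}$ points of $E$. At most $\gamma n$ layers are heavy, and heavy layers stay heavy. Let $j$ be the lowest non-heavy layer with $j\ge p_{(d)}$ if $d\ge4$, or with $j>p_{(d)}$ if $d=3$.

If $d\ge4$, all layers below $j$ are heavy. If $d=3$, all but at most $T$ of them are. Hence such a layer exists, and $j\le(\gamma+\epsilon)n<n-1$.

**Choosing the extension.** Draw $q$ uniformly from layer $j$. Join $p$ to $q$ by changing coordinates $1,\dots,d$ in that order. Let $x$ be the position of the method. We require three properties.

1. *The route meets $E$ only at $p$.* The first leg lies in $F_1(p)$. For $k\ge2$, the $k$th leg lies on a uniformly random one of the $n^{k-1}$ lines of direction $e_k$ in $F_k(p)$. By (11), the failure probability is at most $d\gamma$.
2. *$|F_k(q)\cap E|\le\frac\gamma2n^{k-1}$ for $1\le k\le d-2$.* The mean is at most $\gamma^2n^{k-1}$. By Markov's inequality, the failure probability is at most $2d\gamma$.
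3. *$|q_{(2)}-x_{(2)}|>\epsilon n+3$ and $q_{(d-1)}\ne p_{(d-1)}$.* The failure probability is at most $2\epsilon+8/n$.

These probabilities sum to less than $1$, so the adversary can fix a $q$ with all three properties.

**Restoring (11).** By property 3, the route meets $F_{d-2}(q)$ only at $q$, and the next round exposes no point of $F_1(q)$. Property 2 says that $F_1(q)$ was disjoint from $E$, so (11) holds at $q$ for $k=1$.

For $2\le k\le d-2$, the count after the round is at most $\frac\gamma2n^{k-1}+1+C_d\epsilon n\le\gamma n^{k-1}$.

For $k=d-1$, it is at most $\gamma^2n^{d-2}+C_d\epsilon n$ plus the contribution of the route. That contribution is $1$ if $d=3$ and at most $dn$ if $d\ge4$. The total is at most $\gamma n^{d-2}$ in both cases. The case $k=d$ follows from the bound on $|E|$.

**Conclusion.** After the $T$ rounds, extend the snake to the top layer by a route with property 1. If some round never ends, do this with $E$ containing everything exposed in that round; the same bounds apply.

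By (11), each horizontal run has at most $\gamma n^{d-2}+dn\le\Lambda:=2dn^{d-2}$ steps. So the result is a $\Lambda$-snake, and lifting raises its points by at most $1/4$.

Every point added to the lift lies within $5/4$ of a vertex that was unexposed when added. It is therefore more than $3/4$ from all earlier queries. By Lemma 9(a), all answers are those of the final $f_\Gamma$. All queries made in the game are also more than $3/4$ from its top.

Thus $\zeta=\infty$ if a round never ends, and otherwise $\zeta\ge\epsilon nT=\Omega(n^{d-1})$. By (10), we may take $n=\Theta(\kappa^{1/(2d-2)})$. This gives $\zeta/R=\Omega(n^{d-2})=\Omega(\kappa^{\alpha_d})$.

### E.3 Randomized Methods

**The random snake.** Let $n$ be a power of $4$. Choose powers of two $s_2,\dots,s_d\in[1,n]$ with product $n^{d/2}$. Take $(s_2,s_3)=(n,\sqrt n)$ if $d=3$, and $s_d=1$ if $d\ge4$. Put $s_1=n$.

Partition the grid of coordinates $2,\dots,d$ into $m=n^{d/2-1}$ blocks with sides $s_2,\dots,s_d$. List them in serpentine order as $A_0\ni0,A_1,\dots$, so that consecutive blocks share a facet and heights never decrease. Let $I_j$ be the first quarter of $\{0,\dots,n-1\}$ for even $j$, and the last quarter for odd $j$.

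Put $w_0=0$ and $J=m/2$. For $1\le j\le J$, draw $w_j$ independently and uniformly from $I_j\times A_j$. If $d=3$, use only the lower half of $A_j$. Join $w_j$ to $w_{j+1}$ by a *connector*, which changes coordinates $2,\dots,d$ in order, followed by a *thread*, which changes coordinate $1$. From $w_J$, go straight up to the top layer.

This path never steps down. Distinct threads lie over distinct blocks, and a thread meets connectors only at its endpoints. Consecutive connectors have different first coordinates, and other pairs lie over disjoint blocks. The path is therefore self-avoiding.

It is a $\Lambda$-snake for $\Lambda=2dm$:

- If $d\ge4$, a horizontal run has at most $(m/n+1)dn\le\Lambda$ steps. Its lift rises by at most $1/4$.
- If $d=3$, a horizontal run has at most $2n$ steps and is followed by at least $\sqrt n/2$ upward steps. Its lift rises by at most $\sqrt n/12$.

**The unseen part is hard to hit.** Let $\Gamma_j$ be the lift up to $w_j$, which is determined by $w_1,\dots,w_j$. We claim that if $j<J$ and $\operatorname{dist}(x_{(1)},I_j)>2$, then
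$$\mathbb P\big(\operatorname{dist}(x,\Gamma\setminus\Gamma_j)\le2\ \big|\ w_1,\dots,w_j\big)=\mathcal O(n^{-d/2}).\tag{12}$$

The connector leaving $w_j$ is out of reach. Consider any later leg, with direction $\pm e_k$. Its other coordinates are copied from $w_{j+1},\dots,w_J$. They are independent, and coordinate $l$ is uniform on at least $s_l/4$ consecutive integers.

Lifting preserves horizontal coordinates. For $d\ge4$, it changes heights by at most $1/4$. For $d=3$, it adds to a horizontal leg a profile of slope at most $1/4$, determined by the horizontal coordinates of the $w_i$. In either case, the lifted leg comes within $2$ of $x$ with probability
$$\mathcal O\Big(\prod_{l\ne k}s_l^{-1}\Big)=\mathcal O(n^{-d/2}).$$
The lift between $w_i$ and $w_{i+1}$ stays within distance $1$ of $\mathbb R\times\operatorname{conv}(A_i\cup A_{i+1})$. So only $\mathcal O(1)$ indices $i$, determined by $x$, can contribute, along with the final vertical leg. This proves (12).

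**Simulation.** Fix the seed and simulate the method with a counter $j$, initially $0$. When a query has $\operatorname{dist}(x_{(1)},I_j)\le2$, first increase $j$ by one. Answer every query with $f_{\Gamma_j}$. Consider only queries reached with total length at most $\ell=\epsilon n^{d/2}$.

Successive increases require travel of at least $n/4$, so $j\le1+4\epsilon m<J$. The queries answered at counter value $j$ are determined by $w_1,\dots,w_j$, and they satisfy the hypothesis of (12).

Cover these queries by unit balls centered at some of them, separately for each $j$. This uses at most $\ell+J$ centers in total. Apply (12) to the centers, conditionally on $w_1,\dots,w_j$, and sum over $j$. The probability that some query is within distance $1$ of the corresponding set $\Gamma\setminus\Gamma_j$ is at most
$$\mathcal O\big((\ell+J)n^{-d/2}\big)\le1/2.$$

Outside this event, Lemma 9(a) shows that the simulation is the true run on $f_\Gamma$, and its queries stay more than $1$ from the top. Hence $\zeta\ge\ell$.

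Averaging over the seed, some snake has $\mathbb E\,\zeta\ge\ell/2$. By (10), we may take $n=\Theta(\kappa^{1/d})$. This gives $\mathbb E\,\zeta/R=\Omega(n^{d/2-1})=\Omega(\kappa^{1/2-1/d})$. ∎
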